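\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Be}{\operatorname{Beta}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title[M\"obius scalings of $\beta$-Jacobi ensembles]{M\"obius scalings and a characterization of $\beta$-Jacobi ensembles by independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jacobi matrix of the spectral measure of a $\beta$-Jacobi ensemble is built from independent variables. We prove that this remains true after the scalings $(1-x)/x$ and $x/(1-x)$. The three sets of variables are the axes of a three-dimensional array of beta variables, which are independent along every directed lattice path. Conversely, a non-deterministic random probability measure on $n\ge2$ points of $(0,1)$ whose variables are independent along two of the axes is the spectral measure of a $\beta$-Jacobi ensemble, for some $\beta>0$. When $\beta n\to\infty$ and $p_1/n$, $p_2/n$ have finite limits larger than one, we also obtain a large deviation principle for all rational moments with poles at $0,1,\infty$, and one sum rule for each infinite path.
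\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 62E10, 60F10

\section{Introduction}

Let $\beta>0$, $\beta'=\beta/2$ and $p_1,p_2>n-1$. The $\beta$-Jacobi ensemble is the random vector $(\lambda_1,\dots,\lambda_n)\in(0,1)^n$ with density proportional to
\begin{equation}\label{dens}
|\Delta(x)|^{\beta}\prod_{r=1}^n x_r^{\beta'(p_1-n+1)-1}(1-x_r)^{\beta'(p_2-n+1)-1},
\qquad \Delta(x)=\prod_{r<s}(x_s-x_r).
\end{equation}
Its spectral measure is $\mu_n=\sum_r\omega_r\delta_{\lambda_r}$, where the weights are independent of the $\lambda_r$ and have the Dirichlet law with all parameters $\beta'$.

Most results on $\mu_n$ start from its Jacobi matrix. Put $\Lambda_{1}=(0,1)$ and $\Lambda_{-1}=(0,\infty)$. Let $\varepsilon=\pm1$ and let $\rho$ be a finite measure on $\Lambda_\varepsilon$ with all moments finite and with $N\le\infty$ support points. The Jacobi matrix $J$ of $\rho$ has a unique decomposition
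\begin{equation}\label{deft}
J(k,k)=z_{2k-2}+z_{2k-1},\quad J(k,k+1)^2=z_{2k-1}z_{2k},\quad z_m=t_m(1-\varepsilon t_{m-1}),
\end{equation}
with $z_0=t_0=0$ and $t_m=t_m(\rho)\in\Lambda_\varepsilon$ for $1\le m<2N$. We call the $t_m$ the \emph{coefficients} of $\rho$. For $\varepsilon=1$ they are the canonical moments \cite{DS}.

Killip and Nenciu \cite{KN} proved that the coefficients of $\mu_n$ are independent beta variables. This is the basis of the large deviation principle in \cite{GR} and of the sum rule in \cite{GNR}. In \cite{Nagel}, it was used to obtain the semicircle and Marchenko--Pastur laws under two scalings of the eigenvalues. Ma, Mao and Wang \cite{MMW} treated these regimes and the Wachter regime with a single scaling, and wrote the rate function as a sum over the coefficients.

All these scalings are affine, so the same independent variables serve for each of them. A M\"obius scaling also preserves the form of $\Delta$, but it changes the Jacobi matrix completely. This leads to two questions. Which M\"obius scalings of $\mu_n$ still have independent coefficients? And does any other random measure have independent coefficients under two such scalings? We answer both.

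Put $\ell_0(x)=1$, $\ell_1(x)=x$, $\ell_2(x)=1-x$, and consider the scalings
$$
y_0(x)=x,\qquad y_1(x)=\frac{1-x}{x},\qquad y_2(x)=\frac{x}{1-x},
$$
with poles at $\infty$, $0$ and $1$. The map $y_i$ sends $(0,1)$ onto $\Lambda_{\varepsilon_i}$, where $\varepsilon_0=1$ and $\varepsilon_1=\varepsilon_2=-1$. The coefficients of an image under $y_i$ are always taken with $\varepsilon=\varepsilon_i$. For $d=(d_0,d_1,d_2)\in\mathbb Z^3$ write $|d|=d_0+d_1+d_2$ and $\ell^d=x^{d_1}(1-x)^{d_2}$. For $d\in\mathbb Z_+^3$ set
$$
R_d=\{P/\ell^d:\ P\in\mathbb R[x],\ \deg P\le|d|\},\qquad R=\bigcup_d R_d .
$$
Thus $R_d$ consists of the rational functions whose only poles are $\infty,0,1$, with orders at most $d_0,d_1,d_2$. Let $\cP$ be the set of probability measures on $(0,1)$ that integrate every $f\in R$, and let $\cP_n$ be the set of those supported on exactly $n$ points.

The \emph{edge} $(d,i)$ of $\mathbb Z_+^3$ goes from $d$ to $d+e_i$, where $e_0,e_1,e_2$ are the unit vectors. A \emph{path} is a sequence of consecutive edges, and it starts at $0$ unless we say otherwise. For $\mu\in\cP$ with $N$ support points and $|d|\le 2N-2$, define
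\begin{equation}\label{defedge}
\rho_{d,i}=(y_i)_*\big(\ell_i^{|d|}\ell^{-d}\mu\big),\qquad t(d,i)=t_{|d|+1}(\rho_{d,i}).
\end{equation}
Since $\rho_{me_i,i}=(y_i)_*\mu$, the $i$-th axis carries the coefficients of $(y_i)_*\mu$. It is convenient to bring all the variables to $(0,1)$. With $t=t(d,i)$, put
$$
\xi(d,i)=\begin{cases}y_i^{-1}(t),&|d|\text{ even};\\ t,&|d|\text{ odd},\ i=0;\\ t/(1+t),&|d|\text{ odd},\ i=1,2.\end{cases}
$$
For example, $\xi(0,0)$ is the mean of $\mu$ and $\xi(0,1)$ is its harmonic mean. Our first result describes this array for $\mu=\mu_n$.

\begin{thm}\label{main}
Let $\mu=\mu_n$, with $\beta>0$ and $p_1,p_2>n-1$.

{\rm(1)} The variables $\xi$ along any path of length $2n-1$ are independent. With $P_r=p_r+d_r$ and $k=\lfloor|d|/2\rfloor+1$, the law of $\xi(d,i)$ is $\Be(\beta'a,\beta'b)$, where $(a,b)$ is given by
\begin{equation}\label{table}
\begin{array}{c|c|c}
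 & |d|\text{ even} & |d|\text{ odd}\\ \hline
i=0 & (P_1-k+1,\ P_2-k+1) & (n-k,\ P_1+P_2-n-k+1)\\
i=1 & (P_1-n+1,\ P_2-k+1) & (n-k,\ P_1-n+1)\\
i=2 & (P_1-k+1,\ P_2-n+1) & (n-k,\ P_2-n+1)
\end{array}
\end{equation}

{\rm(2)} If $n\ge2$ and $\varphi$ is a non-affine M\"obius map of $(0,1)$ onto itself, then the canonical moments of $\varphi_*\mu_n$ are not independent.
\end{thm}

Up to an affine map, every real M\"obius scaling with a pole in $\mathbb R\setminus[0,1]$ is of the kind in (2). So among the scalings that are finite on $(0,1)$, only the poles $\infty,0,1$ preserve independence. Our main result is the converse of (1).

\begin{thm}\label{char}
Let $n\ge2$ and let $\mu$ be a random element of $\cP_n$ that is not almost surely constant. Suppose that, for two distinct indices $i\in\{0,1,2\}$, the $2n-1$ coefficients of $(y_i)_*\mu$ are independent. Then there are $\beta>0$ and $p_1,p_2>n-1$ such that $\mu$ has the law of $\mu_n$.
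\end{thm}

\begin{rmk}
Theorem \ref{char} assumes no density, no symmetry and no independence between weights and atoms. The repulsion $|\Delta|^\beta$ and the Dirichlet weights are both conclusions. One index is not enough, since the coefficients can be given arbitrary independent laws, as in \cite{DTV}. For $n=1$ the hypothesis is empty.
\end{rmk}

\begin{rmk}[\bf A tridiagonal model for $F$-matrices]
The axis $i=0$ is the model of \cite{KN}. For the axis $i=2$, let $\Be_{\rm II}(a,b)$ be the law with density proportional to $t^{a-1}(1+t)^{-a-b}$ on $(0,\infty)$, and take independent variables
\begin{align*}
t_{2k-1}&\sim\Be_{\rm II}\big(\beta'(p_1-k+1),\ \beta'(p_2-n+2k-1)\big),\\
t_{2k}&\sim\Be_{\rm II}\big(\beta'(n-k),\ \beta'(p_2-n+2k)\big).
\end{align*}
The $n\times n$ matrix \eqref{deft} with $\varepsilon=-1$ then has eigenvalue density proportional to $|\Delta(y)|^\beta\prod_r y_r^{\beta'(p_1-n+1)-1}(1+y_r)^{-\beta'(p_1+p_2)}$. On the unit circle, independent coordinates adapted to a singularity of the weight were found in \cite{BNR}.
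\end{rmk}

\begin{rmk}[\bf Related independence properties]
Independence along every lattice path is a form of the Burke property, known for stationary polymers \cite{CN} and discrete Toda systems \cite{CS}. Our proof of Theorem \ref{char} rests on the two-variable characterization of beta laws by Seshadri and Weso\l owski \cite{SW}, which was also used in \cite{CN}. The closest multivariate result we know is that of Gyotoku, Sasada and Weso\l owski \cite{GSW}. There, a continued fraction on a tree is read from different leaves, and the laws so characterized keep one free parameter per vertex. Here the transformation acts on the spectrum, and three parameters remain for every $n$.
\end{rmk}

Theorem \ref{main} also gives large deviations. When $\beta n\to\infty$ and $p_1/n$, $p_2/n$ have limits in $(1,\infty)$, we extend the principle of \cite{GR,MMW} from polynomials to all of $R$. We show that its rate function can be summed along any infinite path, the sum rule of \cite{GNR} being the case of the axis $i=0$.

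Theorems \ref{main} and \ref{char} are proved in the second and third sections. The fourth section treats large deviations and sum rules.

\section{Proof of Theorem \ref{main}}

\subsection{Coefficients and Hankel determinants}
We first collect some classical facts. Let $\rho$ be as in \eqref{deft}, with moments $M_r$. Write $\bar y=1-\varepsilon y$ and $\bar t=1-\varepsilon t$, and put $D_0[f]=1$ and
\begin{equation}\label{hankel}
D_k[f]=\det\Big(\int y^{r+s}f\,d\rho\Big)_{0\le r,s<k}=\frac1{k!}\int\Delta(Y)^2\prod_{r=1}^kf(Y_r)\,d\rho^{\otimes k}(Y).
\end{equation}
For $1\le k\le N$,
\begin{equation}\label{tD}
\begin{aligned}
t_{2k-1}&=\frac{D_k[y]\,D_{k-1}[\bar y]}{D_k[1]\,D_{k-1}[y\bar y]},&\qquad
\bar t_{2k-1}&=\frac{D_k[\bar y]\,D_{k-1}[y]}{D_k[1]\,D_{k-1}[y\bar y]},\\
t_{2k}&=\frac{D_{k+1}[1]\,D_{k-1}[y\bar y]}{D_k[y]\,D_k[\bar y]},&
\bar t_{2k}&=\frac{D_k[1]\,D_k[y\bar y]}{D_k[y]\,D_k[\bar y]},
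\end{aligned}
\end{equation}
where $t_{2N}=0$ if $N<\infty$. Moreover, for $1\le r<2N$,
\begin{equation}\label{tri}
M_r/M_0=t_r\prod_{1\le s<r}t_s\bar t_s+\text{a polynomial in }t_1,\dots,t_{r-1}.
\end{equation}
For $\varepsilon=1$, see \cite[Chapters 1--3]{DS}. These are rational identities in the moments. The case $\varepsilon=-1$ therefore follows on replacing $M_r$ by $(-1)^rM_r$, which changes the signs of all $z_m$ and $t_m$.

Finally, $\rho\mapsto(M_0,t_1,\dots,t_{2n-1})$ is a diffeomorphism from the measures on exactly $n$ points of $\Lambda_\varepsilon$ onto $(0,\infty)\times\Lambda_\varepsilon^{2n-1}$. For $\varepsilon=1$ this is again in \cite{DS}. For $\varepsilon=-1$, the $z_m>0$ parametrize the positive definite Jacobi matrices through the Cholesky factorization, and $t\mapsto z$ is a diffeomorphism of $(0,\infty)^{2n-1}$.

\subsection{Independence along paths}
We need two lemmas. The first says that the information carried by a path depends only on its endpoint.

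\begin{lem}\label{info}
Fix a path from $0$ to $d$, and two measures in $\cP$, each with at least $(|d|+1)/2$ support points. They have the same integrals on $R_d$ if and only if they have the same variables $\xi$ along the path.
\end{lem}

\begin{proof}
The functions $y_i^r\ell_i^{|d|}\ell^{-d}$ with $0\le r\le|d|$ form a basis of $R_d$. Those with $0\le r\le|d|+1$ form a basis of $R_{d+e_i}$. Their integrals are the moments $M_r$ of $\rho_{d,i}$. By \eqref{tri}, once $M_0,\dots,M_{|d|}$ are fixed, $M_{|d|+1}$ and $t(d,i)$ determine each other. The claim follows by induction along the path.
\end{proof}

The second is the change of variables through moments used in \cite{DN,GBV}. We need it for unnormalized measures and for both signs of $\varepsilon$.

\begin{lem}\label{jac}
Let $A,B\in\mathbb R$. Write $\rho=\sum_{r=1}^nw_r\delta_{Y_r}$, with $Y_1<\dots<Y_n$ in $\Lambda_\varepsilon$ and $w_r>0$. In the coordinates $(M_0,t_1,\dots,t_{2n-1})$, the measure
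\begin{equation}\label{sigma}
|\Delta(Y)|^\beta\prod_{r=1}^nY_r^{A-1}\bar Y_r^{B-1}w_r^{\beta'-1}\,dY\,dw
\end{equation}
has density
\begin{equation}\label{prod}
M_0^{n\beta'-1}\prod_{k=1}^n t_{2k-1}^{A+\beta'(n-k)-1}\,\bar t_{2k-1}^{\,B+\beta'(n-k)-1}\prod_{k=1}^{n-1}t_{2k}^{\beta'(n-k)-1}\,\bar t_{2k}^{\,A+B+\beta'(n-k-1)-1}.
\end{equation}
\end{lem}

\begin{proof}
The Jacobian of $(Y,w)\mapsto(M_0,\dots,M_{2n-1})$ is a confluent Vandermonde determinant, of modulus $\Delta(Y)^4\prod w_r$. Since $D_n[1]=\Delta(Y)^2\prod w_r$, the density of \eqref{sigma} in the moments is
$$
D_n[1]^{\beta'-2}\prod_rY_r^{A-1}\bar Y_r^{B-1}.
$$
By \eqref{tri}, the Jacobian of $(M_0,t)\mapsto(M_0,\dots,M_{2n-1})$ is $M_0^{2n-1}\prod_{s\ge1}(t_s\bar t_s)^{2n-1-s}$, the product running up to $2n-1$. Telescoping \eqref{tD} and using $D_n[f]=D_n[1]\prod_rf(Y_r)$, we get
$$
D_n[1]=M_0^n\prod_{k=1}^{n-1}\big(\bar t_{2k-2}t_{2k-1}\bar t_{2k-1}t_{2k}\big)^{n-k},
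$$
$$
\prod_rY_r=\prod_{k=1}^n\bar t_{2k-2}t_{2k-1},\qquad \prod_r\bar Y_r=\prod_{k=1}^n\bar t_{2k-2}\bar t_{2k-1}.
$$
Collecting the exponents gives \eqref{prod}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $\Gamma$ be a standard gamma variable of shape $n\beta'$, independent of $\mu_n$. The variables $G_r=\Gamma\omega_r$ are then independent gamma variables of shape $\beta'$, with sum $\Gamma$.

(1) Fix an edge $(d,i)$ with $|d|\le2n-2$, and let $\rho=\Gamma\rho_{d,i}$. It has the same coefficients as $\rho_{d,i}$. Its atoms and weights are
$$
Y_r=y_i(\lambda_r),\qquad w_r=G_r\,(\ell_i^{|d|}\ell^{-d})(\lambda_r).
$$
We have
\begin{equation}\label{mob}
|y_i(x)-y_i(x')|=\frac{|x-x'|}{\ell_i(x)\ell_i(x')},\qquad |y_i'|=\ell_i^{-2}.
\end{equation}
Hence $(Y,w)$ has density proportional to $e^{-\Gamma}|\Delta(Y)|^\beta\prod_rw_r^{\beta'-1}\phi(\lambda_r)$, where
$$
\phi=\ell_1^{A_1-1}\ell_2^{A_2-1}\ell_i^{\beta(n-1)+2-\beta'|d|},\qquad A_r=\beta'(P_r-n+1)\quad(r=1,2).
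$$
Put $A_0=1-\beta'(P_1+P_2-|d|)$. Comparing the exponents of $\ell_1$ and $\ell_2$ shows that $\phi=\prod_{r\ne i}(\ell_r/\ell_i)^{A_r-1}$. So the law of $\rho$ is a constant times $e^{-\Gamma}$ times \eqref{sigma}, with $\varepsilon=\varepsilon_i$ and
$$
(A,B)=(A_1,A_2),\ (A_2,A_0),\ (A_1,A_0)\quad\text{for } i=0,1,2 \text{ respectively}.
$$

For $f\in R_d$, the number $\Gamma\langle\mu_n,f\rangle$ is a fixed linear combination of the moments $M_0,\dots,M_{|d|}$ of $\rho$. Since $1\in R_d$, this applies to $\Gamma$ itself. Therefore $e^{-\Gamma}$ and all the integrals $\langle\mu_n,f\rangle$, $f\in R_d$, are functions of $(M_0,t_1,\dots,t_{|d|})$ alone. By Lemma \ref{jac}, $t(d,i)=t_{|d|+1}$ is independent of these integrals, and its density is proportional to its own factor in \eqref{prod}. By Lemma \ref{info}, it is independent of the earlier variables of any path through $(d,i)$. This proves the independence.

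For $i=0$, the factors in \eqref{prod} give the first row of \eqref{table}. For $\{i,j\}=\{1,2\}$ they are
$$
\frac{t^{\beta'(P_j-k+1)-1}}{(1+t)^{\beta'(P_j-k+1)+\beta'(P_i-n+1)}}
\qquad\text{and}\qquad
\frac{t^{\beta'(n-k)-1}}{(1+t)^{\beta'(n-k)+\beta'(P_i-n+1)}}
$$
for $|d|=2k-2$ and $|d|=2k-1$ respectively. These give the other two rows.

(2) The reflection $x\mapsto1-x$ replaces $t_{2k-1}$ by $1-t_{2k-1}$ and fixes $t_{2k}$. So we may assume that $\varphi^{-1}(y)=(1+\delta)y/(1+\delta y)$, with $\delta>-1$ and $\delta\neq0$. The density of the points $Y_r=\varphi(\lambda_r)$ is proportional to \eqref{dens} times $\prod_r(1+\delta Y_r)^{-\beta'(p_1+p_2)}$. Apply Lemma \ref{jac} to $\Gamma\varphi_*\mu_n$. The canonical moments have a density equal to a product of positive one-variable factors times $Q^{-\beta'(p_1+p_2)}$, where $Q=\det(\mathbf I_n+\delta J)$ is a polynomial in $t$.

If they were independent, $Q$ would be a product of one-variable functions on the open cube. By continuity, for fixed $t_3,\dots,t_{2n-1}\in[0,1]$, the polynomial $Q(t_1,t_2)$ would satisfy $Q(0,0)Q(1,1)=Q(0,1)Q(1,0)$. But for $t_3=\dots=t_{2n-1}=0$ we have $Q=1+\delta(t_1+t_2-t_1t_2)$. The identity becomes $1+\delta=(1+\delta)^2$, which is false.
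\end{proof}

\section{Proof of Theorem \ref{char}}

We first show that the four variables around a lattice square satisfy closed relations. We then carry the independence from the two axes to every square between them. Each square forces beta laws, and the consistency of these laws leaves three parameters.

\subsection{Relations around a square}
For a vertex $d$ and two directions $i<j$, write
$$
X=\xi(d,i),\quad Y=\xi(d+e_i,j),\qquad X'=\xi(d,j),\quad Y'=\xi(d+e_j,i).
$$
The pairs $(X,Y)$ and $(X',Y')$ lie on the two routes from $d$ to $d+e_i+e_j$. Let $\Psi$ be the homeomorphism of $(0,1)^2$ given by
$$
\Psi(s,t)=\Big(\frac{s(1-t)}{1-st},\ st\Big).
$$
The next lemma is an analogue of the rhombus rules of Rutishauser's quotient-difference algorithm.

\begin{lem}\label{square}
Let $\mu\in\cP_n$. If $|d|=2n-2$, then $\xi(d,0)=\xi(d,1)=\xi(d,2)$. If $|d|\le2n-3$, then $Y$ and $Y'$ are functions of $(X,X')$, and
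$$
\begin{array}{c|c|c}
(i,j)&|d|\text{ even}&|d|\text{ odd}\\ \hline
(0,1)&(X',Y')=\Psi(X,Y)&(1-X',1-Y')=\Psi(1-X,1-Y)\\
(1,2)&(Y',1-X')=\Psi(1-X,1-Y)&(X',Y')=\Psi(Y,1-X)
\end{array}
$$
\end{lem}

The pair $(0,2)$ reduces to $(0,1)$ by the reflection $x\mapsto1-x$. This reflection exchanges the indices $1$ and $2$, replaces $\xi$ by $1-\xi$ for even $|d|$, and fixes $\xi$ for odd $|d|$.

\begin{proof}
For $d\in\mathbb Z^3$ with $|d|=2k-2$, $k\ge0$, put
$$
\tau(d)=\frac1{k!}\int\Delta(x)^2\prod_{r=1}^k\ell^{-d}(x_r)\,d\mu^{\otimes k}(x),
$$
which is positive for $k\le n$. Let $\{i,j,l\}=\{0,1,2\}$ in any order, and let $\one=e_0+e_1+e_2$. By \eqref{hankel} and \eqref{mob}, the determinants of $\rho_{d,i}$ are
$$
D_k\Big[\prod_{r\in S}\ell_r/\ell_i\Big]=\tau\Big(d-\sum_{r\in S}e_r+he_i\Big),\qquad S\subset\{j,l\},
$$
where the integer $h$ makes the coordinates sum to $2k-2$. The functions $y_i$ and $\bar y_i$ are $\ell_j/\ell_i$ and $\ell_l/\ell_i$ in some order. For even $|d|$, \eqref{tD} therefore says that
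\begin{equation}\label{ev}
\ell_r(\xi(d,i))=C\,\tau(d+e_i-e_r)\,\tau(d-\one+e_r),\qquad r=0,1,2,
\end{equation}
with $C$ independent of $r$. For odd $|d|$, with $\bar t(d,i)=1-\varepsilon_it(d,i)$, it says that
\begin{equation}\label{od}
t(d,i)=\frac{\tau(d+e_i)\,\tau(d-\one)}{\tau(d-e_j)\,\tau(d-e_l)},\qquad
\bar t(d,i)=\frac{\tau(d-e_i)\,\tau(d+2e_i-\one)}{\tau(d-e_j)\,\tau(d-e_l)}.
\end{equation}
For even $|d|\le 2n-2$, these formulas give
\begin{equation}\label{rule1}
\bar t(d+e_i,j)=\frac{\tau(d+e_i-e_j)\,\tau(d+e_j-e_l)}{\tau(d)\,\tau(d+e_i-e_l)}=\frac{(\ell_j/\ell_l)(\xi(d,i))}{(\ell_j/\ell_l)(\xi(d,j))}.
\end{equation}
For odd $|d|\le 2n-3$, they give
\begin{equation}\label{rule2}
\frac{\ell_i}{\ell_j}\big(\xi(d+e_i,j)\big)=\frac{\tau(d+e_j)\,\tau(d+2e_i-\one)}{\tau(d+e_i)\,\tau(d-e_l)}=\frac{\bar t(d,i)\,t(d,j)}{t(d,i)}.
\end{equation}

If $|d|=2n-2$, the left side of \eqref{rule1} is $1$, because $t_{2n}=0$. Since $\ell_j/\ell_l$ is injective, the first claim follows. For $|d|\le2n-3$, use \eqref{rule1} and \eqref{rule2} with both orders of the two directions:
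\begin{align*}
(0,1),\text{ even}:&\qquad 1-Y=\frac{X'(1-X)}{X(1-X')},&1-Y'&=\frac{1-X}{1-X'};\\
(0,1),\text{ odd}:&\qquad Y=\frac{X(1-X')}{X'(1-X)},&Y'&=\frac X{X'};\\
(1,2),\text{ even}:&\qquad 1-Y=\frac{1-X'}{1-X},&1-Y'&=\frac X{X'};\\
(1,2),\text{ odd}:&\qquad \frac Y{1-Y}=\frac{X'}{X(1-X')},&\frac{Y'}{1-Y'}&=\frac{X'(1-X)}{X}.
\end{align*}
Solving each pair for $(X',Y')$ gives the table.
\end{proof}

Any two paths from a given vertex to the level $|d|=2n-1$ are connected by two kinds of moves: exchanging two consecutive steps, and changing the last step. By Lemma \ref{square}, each move acts on the variables of the path as a homeomorphism of the open cube. Starting from the axis $i=0$, we conclude that
\begin{equation}\label{chart}
\text{the variables along any path of length $2n-1$ give a homeomorphism }\cP_n\to(0,1)^{2n-1}.
\end{equation}

\subsection{From two axes to the whole array}
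We use the following form of the theorem of Seshadri and Weso\l owski.

\begin{lem}\label{sw}
Let $S,T$ be independent random variables in $(0,1)$, and suppose that the components of $(S',T')=\Psi(S,T)$ are independent. Then either all four variables are constant, or there are $a,b,c>0$ with
$$
S\sim\Be(a+b,c),\quad T\sim\Be(a,b),\quad S'\sim\Be(b,c),\quad T'\sim\Be(a,b+c).
$$
\end{lem}

\begin{proof}
If neither $S$ nor $T$ is constant, this is the characterization in \cite{SW} by the independence of $(1-S)/(1-ST)=1-S'$ and $1-ST=1-T'$. It requires no density. If one of $S,T$ is constant, then $S'$ and $T'$ are strictly monotone functions of the other. Being independent, they are constant, and so is that variable.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{char}]
By reflection we may assume that the two indices are $(i,j)=(0,1)$ or $(1,2)$. We use only the vertices $d=ue_i+ve_j$ and the edges in these two directions.

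\emph{Step 1. Every square has the beta laws of Lemma \ref{sw}.}
Let $\cG_d$ be the $\sigma$-field generated by the variables on the edges that can be reached from $d$, up to the level $2n-1$. It is trivial if $|d|=2n-1$. By the moves described above, $\cG_d$ is generated by the variables along any single path from $d$ to that level.

Call the edge $(d,r)$ \emph{good} if $\xi(d,r)$ is independent of $\cG_{d+e_r}$. The hypothesis then says that all the edges on the two axes are good.

Consider a square at $d$, $|d|\le2n-3$, whose edges $(d,i)$ and $(d,j)$ are good. Put $\cG=\cG_{d+e_i+e_j}$. Then $X$ is independent of $(Y,\cG)$, and $X'$ is independent of $(Y',\cG)$. Take a regular conditional law of $(X,Y,X',Y')$ given $\cG$. Almost surely, under this law, $X$ is independent of $Y$, $X'$ is independent of $Y'$, and $X$ and $X'$ have their unconditional marginal laws. By Lemma \ref{square}, Lemma \ref{sw} applies to the conditional law.

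We claim that the marginal laws of $X$ and $X'$ determine this conditional law. They decide which alternative of Lemma \ref{sw} holds. In the constant case they determine $Y$ and $Y'$, by Lemma \ref{square}. In the beta case, up to the map $s\mapsto1-s$, the pair $(X,X')$ is one of $(S,S')$, $(S,T')$, $(T,S')$. For each of these pairs the two marginal laws determine $a,b,c$. This proves the claim.

The conditional law is therefore not random. So $(X,Y,X',Y')$ is independent of $\cG$, the other two edges of the square are good, and the square satisfies one of the alternatives of Lemma \ref{sw} unconditionally. Every edge off the axes is the $Y$ or the $Y'$ of a square one level lower. By induction on the level, these conclusions hold for all squares.

Two squares with a common edge satisfy the same alternative, so all squares do. In the constant case all the variables are constant, including the last one on each axis, by the first claim of Lemma \ref{square}. Then $\mu$ is constant by \eqref{chart}, which is excluded.

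\emph{Step 2. The parameters for $(i,j)=(0,1)$.}
We write $\sim(a,b)$ for $\sim\Be(a,b)$. Let $H_{u,v}$ and $V_{u,v}$ be $\xi(d,0)$ and $\xi(d,1)$, each replaced by $1-\xi$ when $u+v$ is odd. For either parity, Step 1 gives
$$
H_{u,v}\sim(a+b,c),\quad V_{u,v}\sim(b,c),\quad V_{u+1,v}\sim(b,a),\quad H_{u,v+1}\sim(b+c,a)
$$
for $u+v\le2n-3$, with $a,b,c$ depending on $(u,v)$. Also $H_{u,v}=V_{u,v}$ when $u+v=2n-2$.

The first parameter of $V_{u,v}$ thus depends only on $v$; call it $\alpha_v$. The second parameters of $H_{u,v}$ and $V_{u,v}$ agree, and so do those of $V_{u+1,v}$ and $H_{u,v+1}$. Hence they depend only on $m=u+v$; call them $q_m$. With $q_{2n-1}=0$, we have
$$
V_{u,v}\sim(\alpha_v,q_m),\qquad H_{u,v}\sim(\alpha_v+q_{m+1},q_m),\qquad 0\le m\le2n-2.
$$
Comparing the two expressions for the law of $H_{m,1}$ gives
$$
\alpha_1+q_{m+2}=\alpha_0+q_m,\qquad 0\le m\le2n-3 .
$$
Put $\beta'=\alpha_1-\alpha_0$. The case $m=2n-3$ shows that $\beta'=q_{2n-3}>0$. Define $p_1,p_2>n-1$ by $\alpha_0=\beta'(p_1-n+1)$ and $q_{2n-2}=\beta'(p_2-n+1)$. Then
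$$
q_{2k-1}=\beta'(n-k),\qquad q_{2k-2}=\beta'(p_2-k+1).
$$
Hence the variables $\xi(me_0,0)$ have the laws in the first row of \eqref{table}. They are independent and determine $\mu$, so $\mu$ has the law of $\mu_n$.

\emph{Step 3. The parameters for $(i,j)=(1,2)$.}
Now let $V_{u,v}=\xi(d,2)$, and let $H_{u,v}$ be $\xi(d,1)$, replaced by $1-\xi(d,1)$ when $u+v$ is even. After exchanging the names $a$ and $c$ in the odd case, Step 1 gives
$$
\begin{array}{c|cccc}
u+v&H_{u,v}&V_{u,v}&V_{u+1,v}&H_{u,v+1}\\ \hline
\text{even}&(a+b,c)&(b+c,a)&(b,a)&(b,c)\\
\text{odd}&(b,c)&(b,a)&(b+c,a)&(a+b,c)
\end{array}
$$
So the second parameter of $H_{u,v}$ is a number $c_u$ depending only on $u$. That of $V_{u,v}$ is a number $a_v$ depending only on $v$. The two rows together show that all first parameters on the level $2k-1$ have a common value $b_k$, for $1\le k\le n-1$. On the level $2k-2$,
$$
H_{u,v}\sim(b_k+a_v,c_u),\qquad V_{u,v}\sim(b_k+c_u,a_v).
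$$
This also holds for $k=n$ with $b_n=0$, since $H_{u,v}=1-V_{u,v}$ on that level. Comparing it with the law of $V_{u+1,v}$ in the second row gives
$$
b_{k+1}+c_{u+1}=b_k+c_u,\qquad 1\le k\le n-1,\quad 0\le u\le2k-1 .
$$
Put $\beta'=c_1-c_0$. The case $u=0$ gives $b_k=\beta'(n-k)$, so $\beta'>0$. The case $k=n-1$ gives $c_u=c_0+\beta'u$. Define $p_1,p_2>n-1$ by $c_0=\beta'(p_1-n+1)$ and $a_0=\beta'(p_2-n+1)$. Then the variables $\xi(me_1,1)$ have the laws in the second row of \eqref{table}. By Theorem \ref{main} and \eqref{chart}, $\mu$ has the law of $\mu_n$.
\end{proof}

\section{Large deviation and sum rules for $\mu_n$}

In this section $\beta,p_1,p_2$ may depend on $n$, and we assume
$$
({\bf H}'):\qquad \frac{p_1}n\to\kappa_1\in(1,\infty),\qquad\frac{p_2}n\to\kappa_2\in(1,\infty),\qquad\beta n\to\infty .
$$
In the notation of \cite{MMW}, $\kappa_1=1/\gamma$ and $\kappa_2=1/(\gamma\sigma)$. Their boundary cases $\gamma\in\{0,1\}$ and $\sigma=0$ are not covered here. Let $\nu$ be the limiting Wachter law. Its density is
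$$
\frac{\kappa_1+\kappa_2}{2\pi}\frac{\sqrt{(x-u_-)(u_+-x)}}{x(1-x)},\qquad
u_\pm=\Big(\frac{\sqrt{\kappa_1(\kappa_1+\kappa_2-1)}\pm\sqrt{\kappa_2}}{\kappa_1+\kappa_2}\Big)^2,
$$
on $[u_-,u_+]\subset(0,1)$. To the edge $(d,i)$ we attach the nonnegative function
$$
h_{d,i}(\xi)=a\log\frac{a}{(a+b)\xi}+b\log\frac{b}{(a+b)(1-\xi)},\qquad 0<\xi<1,
$$
where $(a,b)$ is the limit of \eqref{table} divided by $n$:
$$
\begin{array}{c|ccc}
&i=0&i=1&i=2\\ \hline
|d|\text{ even}&(\kappa_1,\kappa_2)&(\kappa_1-1,\kappa_2)&(\kappa_1,\kappa_2-1)\\
|d|\text{ odd}&(1,\kappa_1+\kappa_2-1)&(1,\kappa_1-1)&(1,\kappa_2-1)
\end{array}
$$

We recall the sum rule of Gamboa, Nagel and Rouault. Let $F=U-\min U$, where
$$
U(x)=-(\kappa_1-1)\log x-(\kappa_2-1)\log(1-x)-2\int\log|x-y|\,d\nu(y).
$$
Let $\mathcal K(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and $\mathcal K(\nu|\mu)=\infty$ otherwise. Put
$$
I(\mu)=\mathcal K(\nu|\mu)+\sum_{E\in\operatorname{supp}\mu\setminus[u_-,u_+]}F(E)
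$$
if the set in the sum has no accumulation point in $[0,1]$ other than $u_\pm$. Otherwise put $I(\mu)=\infty$. By \cite[Theorems 2.3 and 3.1]{GNR}, for $\mu$ with infinite support,
\begin{equation}\label{gnr}
I(\mu)=\sum_{m\ge0}h_{me_0,0}\big(\xi(me_0,0)\big).
\end{equation}

Let $\cP_c$ be the set of probability measures with compact support in $(0,1)$. We give it the topology of convergence of $\langle\mu,f\rangle$ for every $f\in R$.

\begin{thm}\label{ldp}
Under $({\bf H}')$, $\mu_n$ satisfies in $\cP_c$ a large deviation principle with speed $\beta'n$ and good rate function $I$. Moreover, for every $\mu\in\cP$ with infinite support and every infinite path $\pi$,
\begin{equation}\label{sumrule}
\sum_{(d,i)\in\pi}h_{d,i}\big(\xi(d,i)\big)=I(\mu),
\end{equation}
where both sides may be infinite.
\end{thm}

\begin{proof}
Write $L_\mu$ for the functional $f\mapsto\langle\mu,f\rangle$ on $R$. The algebraic dual $R^*$, with pointwise convergence, is the projective limit of the finite-dimensional spaces $R_d^*$.

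\emph{Step 1. The principle in $R^*$.}
Fix a path from $0$ to $d$, with $m=|d|\ge1$, and extend it to length $2m-1$. Given $\xi\in(0,1)^m$, \eqref{chart} provides a measure in $\cP_m$ with variables $(\xi,\frac12,\dots,\frac12)$. Let $\Phi(\xi)\in R_d^*$ be the restriction of its functional. The map $\Phi$ is continuous. By Lemma \ref{info} it is injective, and it sends the path variables of any $\mu\in\cP$ with at least $m$ support points to $L_\mu|_{R_d}$.

By \eqref{table} and Laplace's method, each variable $\xi$ of $\mu_n$ satisfies a large deviation principle in $(0,1)$ with speed $\beta'n$. Its good rate function is the function $h$ of its edge. By Theorem \ref{main} and the contraction principle, $L_{\mu_n}|_{R_d}$ satisfies the principle with a good rate function $I_d$. At $\Phi(\xi)$, this function is the sum of the $h$'s along the path, and it is infinite off the range of $\Phi$. Rate functions are unique, so $I_d$ does not depend on the path. The Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} gives the principle for $L_{\mu_n}$ in $R^*$, with good rate function
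$$
I^*(L)=\sup_dI_d(L|_{R_d}).
$$

\emph{Step 2. Functionals of finite rate.}
Suppose that $I^*(L)<\infty$. Every restriction $L|_{R_d}$ then comes from a probability measure on $(0,1)$, so $L$ is nonnegative on the nonnegative elements of $R$. By Haviland's theorem \cite{Hav}, a functional on polynomials that is nonnegative on those nonnegative on a closed set $K\subset\mathbb R^3$ is integration against a measure on $K$. We apply it to the closed set
$$
K=\{(x,1/x,1/(1-x)):\ 0<x<1\}
$$
and get $L=L_\mu$ for some $\mu\in\cP$. On polynomials of degree at most $2k$, $L$ agrees with a measure on $2k$ points. Hence $L(P^2)>0$ for every polynomial $P\ne0$, and $\mu$ has infinite support.

\emph{Step 3. One axis gives the whole rate.}
Let $\mu\in\cP$ have infinite support, and let $S_i(\mu)$ be the sum in \eqref{sumrule} along the $i$-th axis. Then $S_i(\mu)\le I^*(L_\mu)$. We have $\bigcup_mR_{me_i}=\mathbb R[y_i]$. The rate function of the restriction of $L_{\mu_n}$ to $\mathbb R[y_i]$ can be computed either by the Dawson--G\"artner theorem or by contraction from $R^*$. Equating the two results gives
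\begin{equation}\label{inf}
S_i(\mu)=\inf\{I^*(L):\ L=L_\mu\text{ on }\mathbb R[y_i]\}.
\end{equation}

Suppose that $S_i(\mu)<\infty$. Then the $\xi(me_i,i)$ stay in a compact subset of $(0,1)$, so the Jacobi matrix of $(y_i)_*\mu$ is bounded. This measure therefore has bounded support and is determined by its moments. By Step 2, the only functional in \eqref{inf} that can have finite rate is $L_\mu$. It follows that
$$
S_i(\mu)=I^*(L_\mu),\qquad i=0,1,2,
$$
and this is trivially true when $S_i(\mu)=\infty$ as well.

\emph{Step 4. Conclusion.}
The number $I_d(L_\mu|_{R_d})$ is a sum of nonnegative terms along any path to $d$, so it is nondecreasing in each coordinate of $d$. Along an infinite path $\pi$, some coordinate $d_i$ tends to infinity. The left side of \eqref{sumrule} thus lies between $S_i(\mu)$ and $I^*(L_\mu)$. By Step 3 it equals $S_0(\mu)$, which is $I(\mu)$ by \eqref{gnr}. This proves \eqref{sumrule}.

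We now have $I^*(L_\mu)=I(\mu)$ on all of $\cP$, since both sides are infinite when the support is finite. If $I^*(L_\mu)<\infty$, Step 3 shows that $y_1$ and $y_2$ are bounded on the support of $\mu$, so $\mu\in\cP_c$. The map $\mu\mapsto L_\mu$ embeds $\cP_c$ in $R^*$. Its image contains every $L_{\mu_n}$ and every point of finite rate. Hence the principle of Step 1 restricts to $\cP_c$, with the same compact level sets \cite[Lemma 4.1.5]{DZ}.
\end{proof}

\begin{rmk}
For the axis $i=2$, \eqref{sumrule} is a sum rule relative to $(y_2)_*\nu$. This is the free beta prime law \cite{Yo}, the limiting spectral law of $F$-matrices. The left side is then written in the Jacobi parameters of $(y_2)_*\mu$ itself.
\end{rmk}

\end{document}
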